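\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{url}

\def\K{\ensuremath{\mathbb{K}}}
\def\R{\ensuremath{\mathbb{R}}}
\def\M{\ensuremath{\mathsf{M}}}
\def\E{\textsf{Expand}}
\def\D{\textsf{Decomp}}
\def\rank{\operatorname{rank}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\proof{\textsc{Proof.} }
\def\foorp{\hfill$\square$}

\begin{document}

\begin{frontmatter}
\title{Time-Space and On-Line Lower Bounds \\ for Orthogonal Polynomial Conversions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove lower bounds for conversions between the monomial basis and an
orthogonal basis, valid for every orthogonal family over every field. A
straight-line program with read-only input, write-only output and $S$
registers needs $\Omega(n^{1.08}/S)$ steps. If it writes its outputs in order,
it needs $\Omega(S(n/S)^{\log_2 3})$ steps, and an explicit family attains this
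bound for $S\le n/\log^2(n)$. On-line programs need $\Omega(n\log(n))$
operations, which the same family attains.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\K$ be a field. An \emph{orthogonal family} is a sequence $(F_i)_{i\ge0}$
in $\K[x]$ given by $F_{-1}=0$, $F_0=1$ and
\begin{equation}\label{eq:rec}
F_i=(a_ix+b_i)F_{i-1}+c_iF_{i-2},\qquad a_ic_i\neq0\qquad(i\ge1).
\end{equation}
Bostan, Salvy and Schost~\cite{BoSaSc} solve the two problems below in
$O(\M(n)\log(n))$ operations for any such family, where $\M(n)$ is the cost of
polynomial multiplication in degree less than $n$.

\medskip
\begin{description}
\item[Expansion Problem ($\E_n$).] From $\alpha_0,\dots,\alpha_{n-1}$, find the
monomial coefficients of $A=\alpha_0F_0+\cdots+\alpha_{n-1}F_{n-1}$.
\item[Decomposition Problem ($\D_n$).] From the monomial coefficients of $A$,
find $\alpha_0,\dots,\alpha_{n-1}$.
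\end{description}

\medskip
These maps are the products by ${\bf F}_n$ and ${\bf F}_n^{-1}$, where
${\bf F}_n=[F_{i,j}]_{0\le i,j<n}$ is the upper triangular matrix whose column
$j$ lists the coefficients of $F_j$. Throughout, $n$ is a power of two,
logarithms are in base two, and
$$\kappa=\log(3)=1.5849\ldots$$

Some families admit faster conversions than the general bound. We ask how much
can be gained with the most favorable family, when all precomputation on it is
free. If $c_i=0$ were allowed, we could take $F_i=x^i$ and there would be nothing
to compute. The question is thus what the condition $c_i\ne0$ costs by itself.

We consider space first. A \emph{program with $S$ registers} is a straight-line
program with read-only inputs and write-only outputs. Each step either performs
an operation $+,-,\times,\div$ on two operands (registers, inputs or arbitrary
constants of $\K$) and stores the result in a register, or writes one output.
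Values are rational functions of the inputs, and each output is written once.
The program may depend in any way on the family and on $n$. It is
\emph{sequential} if it writes the outputs by increasing index or by decreasing
index; access to the inputs remains unrestricted.

\begin{Theorem}\label{Theo:1}
Let $n\ge2$ and $1\le S\le n$. For every orthogonal family over every field, a
program with $S$ registers that solves \emph{$\E_n$} or \emph{$\D_n$} in $T$ steps
satisfies:
\begin{itemize}
\item[(a)] $TS=\Omega(n^{\kappa-1/2}/\log(n))$, for any order of the outputs;
\item[(b)] $T=\Omega(S(n/S)^\kappa)$, if the program is sequential.
\end{itemize}
Conversely, over every field there is an orthogonal family for which both
problems have sequential programs with $S$ registers and
$O(S(n/S)^\kappa+n\log(S))$ steps. All implied constants are absolute.
\end{Theorem}

Since $\kappa-1/2>1.08$, no family keeps the nearly linear time of~\cite{BoSaSc}
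with $n^{o(1)}$ registers. For sequential programs, nearly linear time requires
nearly linear space, and for $S\le n/\log^2(n)$ the cost of the best family is
$\Theta(S(n/S)^\kappa)$.

Our second result puts no bound on space. Call a straight-line program
\emph{on-line} if it computes output $i$ without using any input of index less
than $i$. Such a program can receive the coefficients from the highest one
downwards, and answer as they arrive.

\begin{Theorem}\label{Theo:2}
For every orthogonal family over every field, an on-line program for
\emph{$\E_n$} or \emph{$\D_n$} performs at least $\frac16n(\log(n)-2)$ arithmetic
operations. Every family has on-line programs of cost $O(\M(n)\log(n))$, and the
family of Theorem~\ref{Theo:1} has on-line programs consisting of
$\frac12n\log(n)$ additions and subtractions.
\end{Theorem}

Along the way, we determine how sparse an orthogonal family can be. The
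polynomials $F_0,\dots,F_{n-1}$ always have $\Omega(n^\kappa)$ non-zero
coefficients in total (Theorem~\ref{Theo:3}), and our example has exactly
$n^\kappa$.

We prove no superlinear bound for programs that are neither on-line nor limited
in space, and we do not claim that the exponent in part~(a) is optimal.

\paragraph*{Previous work.}
The upper bound of~\cite{BoSaSc} builds on~\cite{DrHeRo97,PoStTa98}; longer
recurrences are treated in~\cite{DeSa18}. For several classical families the cost
drops to $O(\M(n))$~\cite{BoSaSc08b}. Related lower bounds, such as those of
Strassen for continued fractions~\cite{Strassen83} and of Shoup and Smolensky for
evaluation in limited depth~\cite{ShSm97}, concern generic or specially chosen
data. We know of no earlier superlinear bound for these conversions that applies
to all orthogonal families.

Time-space tradeoffs of the form $TS=\Omega(n^2)$ are classical for convolution
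and the Fourier transform~\cite{Grigoriev76,Tompa80,Abrahamson91}, and we use the
same way of passing from ranks to input accesses. Those proofs rely on all large
submatrices having large rank. This fails for general orthogonal families, and
our example shows that the quadratic tradeoff fails as well. The counting
argument behind Theorem~\ref{Theo:2} is the overlap, or information transfer,
method~\cite{PaFiMe74,PaDe06}, applied to convolution in~\cite{ClJa11}. In both
theorems, the new ingredient is a rank estimate valid for every family.

According to a recent preprint~\cite{OpenAI26}, complex Fourier transforms can be
computed in $o(n\log(n))$ operations. The same then holds for Hermite
conversions, which reduce to a convolution, so the word ``on-line'' cannot be
removed from Theorem~\ref{Theo:2}. For Kronecker powers such as the Sierpi\'nski
matrix, Tomar~\cite{Tomar26} gives unrestricted circuits of size
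$n\log(n)^{1/2+o(1)}$ and a conditional lower bound $\Omega(n\sqrt{\log(n)})$.
Our proofs use neither result.

The exponent $\kappa$ comes from geometry. Eggleston~\cite{Eggleston53} proved that
a packing of a triangle by oppositely oriented triangles leaves a residual set of
dimension at least $\kappa$. We need a finite version of this fact, for which we
give a short direct proof. Our example comes from the folding lemma for continued
fractions~\cite{MendesFrance73}. The fold we use is the ``even fold''
of Blattner~\cite{Blattner26}, and closely related orthogonal polynomials were
studied by Bacher~\cite{Bacher04}.

\paragraph*{Main ideas.}
The proof of Theorem~\ref{Theo:1} combines $(i)$ a discrete wave equation,
$(ii)$ a gluing property for regions of low rank, and $(iii)$ a packing
inequality.

By~\eqref{eq:rec}, each row of ${\bf F}_n$ is obtained from the next one by a
fixed tridiagonal operator, and a similar rule links the columns of
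${\bf F}_n^{-1}$. A run of zeros therefore spreads into a triangle of zeros. More
generally, a linear relation between $r$ consecutive rows, valid on an interval,
persists on a triangle. Because $a_ic_i\neq0$, two such triangles that overlap
enough share a relation, and merge into a larger one. The maximal triangles are
thus almost disjoint, and none can extend far across the diagonal.

Triangles with the same orientation pack poorly. What they leave uncovered gives
$\Omega((n/r)^\kappa)$ disjoint submatrices of rank proportional to $r$. For $r$ a
small multiple of $S$, a sequential program must read $S$ inputs for each of
them. For other output orders, we use the same estimate at the two scales
$\sqrt n$ and $1$.

Section~\ref{sec:upper} contains the upper bounds, Section~\ref{sec:rank} the rank
estimates, and Section~\ref{sec:lower} the lower bounds.

\section{Upper Bounds}\label{sec:upper}

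We begin with the example. Its construction is essentially known, but our
algorithms depend on the exact block structure of its matrices, so we derive it.

\paragraph*{Folded polynomials.}
Take $a_i=c_i=1$. A word $(b_1,\dots,b_m)$ then defines polynomials of degrees
$0,\dots,m$ through~\eqref{eq:rec}. For $m$ a power of two, we define words
$\beta_m^+$ and $\beta_m^-$ of length $m$, starting from $\beta_1^\pm=(0)$. For
$\varepsilon=\pm1$, the word $\beta_{2m}^\varepsilon$ is $\beta_m^+$ with its last
letter increased by $\varepsilon$, followed by $\beta_m^-$ with its first letter
decreased by $\varepsilon$. By induction, $\beta_m^-$ is the reversal of
$\beta_m^+$.

Let $f_j$, $g_j$ and $h_j$ be the polynomials of $\beta_m^+=(b_1,\dots,b_m)$,
$\beta_m^-$ and $\beta_{2m}^\varepsilon$. Assume that $f_m=g_m=x^m$, as is the case
for $m=1$. We have $h_j=f_j$ for $j<m$, and we claim that
\begin{equation}\label{eq:fold}
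h_{m+j}=x^mg_j+\varepsilon(-1)^jf_{m-1-j}\qquad(0\le j\le m).
\end{equation}
Call $H_j$ the right-hand side, for $-1\le j\le m$. Each of its two terms, and
hence $H_j$, satisfies $H_j=(x+b_{m+1-j})H_{j-1}+H_{j-2}$ for $1\le j\le m$.
Moreover,
$$H_0=f_m+\varepsilon f_{m-1}=h_m,\qquad
H_{-1}=-\varepsilon f_m=h_{m-1}-\varepsilon h_m.$$
Thus $H_1=(x+b_m-\varepsilon)h_m+h_{m-1}=h_{m+1}$, and from there on the two
recurrences coincide. This proves~\eqref{eq:fold}. The case $j=m$ gives
$h_{2m}=x^{2m}$, so the assumption holds for all $m$.

The words $\beta_m^+$ converge to $(1,0,-2,2,0,-2,0,\dots)$. The orthogonal family
defined by this sequence is our \emph{folded family}. Let ${\bf F}_m^\pm$ be the
$m\times m$ conversion matrix of $\beta_m^\pm$, so that ${\bf F}_n={\bf F}_n^+$. Let
${\bf E}_m$ map the basis vector $e_j$ to $(-1)^je_{m-1-j}$. Then~\eqref{eq:fold}
reads
\begin{equation}\label{eq:block}
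{\bf F}_{2m}^\varepsilon=
\left[\begin{matrix}{\bf F}_m^+&0\\0&{\bf F}_m^-\end{matrix}\right]
\left[\begin{matrix}{\bf I}_m&\varepsilon{\bf E}_m\\0&{\bf I}_m\end{matrix}\right].
\end{equation}
In particular, ${\bf F}_n$ and ${\bf F}_n^{-1}$ each have exactly
$3^{\log(n)}=n^\kappa$ non-zero entries, all equal to $\pm1$.

\begin{figure}[t]
\begin{center}\fbox{\begin{minipage}{9.5cm}
\begin{center}$\underline{\textsf{Fold}(\alpha_0,\dots,\alpha_{n-1};\varepsilon)}$\end{center}
\textbf{Input:} an array $\alpha$ of length $n$ and a sign $\varepsilon$\\
\textbf{Output:} $\alpha$ is overwritten by ${\bf F}_n^\varepsilon\alpha$
\begin{tabbing}
\quad\=\quad\kill
{\bf if} $n=1$ {\bf then return}\\
$m\leftarrow n/2$\\
{\bf for} $j=0,\dots,m-1$ {\bf do}\\
\>$\alpha_{m-1-j}\leftarrow\alpha_{m-1-j}+\varepsilon(-1)^j\alpha_{m+j}$\\
$\textsf{Fold}(\alpha_0,\dots,\alpha_{m-1};+1)$\\
$\textsf{Fold}(\alpha_m,\dots,\alpha_{n-1};-1)$
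\end{tabbing}
\end{minipage}}\end{center}
\caption{Expansion in the folded family}
\label{algo:fold}
\end{figure}

Equation~\eqref{eq:block} gives the in-place algorithm of Figure~\ref{algo:fold},
which uses $\frac12n\log(n)$ additions and subtractions. Undoing its steps in
reverse order solves $\D_n$. Each step updates a cell using a cell of larger
index, so both algorithms are on-line.

\paragraph*{Conversions in small space.}
For $S<4$, we compute each output as a signed sum of inputs in one register, in
$O(n^\kappa)$ steps overall. For $S\ge4$, let $s$ be the power of two with
$S/4<s\le S/2$, and cut all matrices into $s\times s$ blocks. Stopping the
recursion~\eqref{eq:block} at size $s$ gives ${\bf F}_n={\bf B}{\bf U}$, where
${\bf B}$ is block diagonal with blocks ${\bf F}_s^\pm$, and ${\bf U}$ obeys the same
recursion started from ${\bf I}_s$.

Since $s$ is even, ${\bf E}_s^2=-{\bf I}_s$, and for $m\ge s$ the matrix ${\bf E}_m$ is
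block anti-diagonal with blocks ${\bf E}_s$. By induction, ${\bf U}$ and
${\bf U}^{-1}$ each have $(n/s)^\kappa$ non-zero blocks, all in
$\{\pm{\bf I}_s,\pm{\bf E}_s\}$.

For $\E_n$, we treat the blocks of outputs in order. We accumulate one block of
${\bf U}\alpha$ in $s$ registers, apply \textsf{Fold} to it and write it out.

For $\D_n$, every non-zero block of ${\bf U}^{-1}{\bf B}^{-1}$ is, up to sign, one of
the four matrices $({\bf F}_s^\pm)^{-1}$ and ${\bf E}_s({\bf F}_s^\pm)^{-1}$. To get a
block of outputs, we go through the four types. For each, we form the signed sum
of the corresponding input blocks in $s$ registers, undo \textsf{Fold}, and add
the result (through ${\bf E}_s$ if needed) to $s$ further registers.

Both programs take $O(s(n/s)^\kappa+n\log(s))$ steps, which is the upper bound of
Theorem~\ref{Theo:1}.

\paragraph*{On-line conversions.}
Consider now an arbitrary family. As in relaxed multiplication~\cite{Hoeven02},
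we partition the positions above the diagonal into the \emph{dyadic blocks}
\begin{equation}\label{eq:dyadic}
[m-r,m)\times[m,m+r),
\end{equation}
where $r<n$ is a power of two and $m<n$ is an odd multiple of $r$. The expansion
algorithm of~\cite[Section~2]{BoSaSc} computes, in total cost $O(\M(n)\log(n))$,
polynomials $v_0,v_1$ of degree less than $r$ such that
$$\alpha_mF_m+\cdots+\alpha_{m+r-1}F_{m+r-1}=v_0F_m+v_1F_{m+1},$$
using for each pair only the inputs $\alpha_m,\dots,\alpha_{m+r-1}$. The
contribution of the block~\eqref{eq:dyadic} consists of $r$ consecutive
coefficients of this sum. It involves fewer than $2r$ coefficients of each of the
fixed polynomials $F_m$ and $F_{m+1}$, so it costs $O(\M(r))$.

Adding these contributions gives output $i$ as $F_{i,i}\alpha_i$ plus a quantity
computed from $\alpha_{i+1},\dots,\alpha_{n-1}$. This solves $\E_n$ on-line, and
solving for $\alpha_i$ at each step does the same for $\D_n$. The upper bounds of
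Theorem~\ref{Theo:2} follow.

\section{Rank Estimates}\label{sec:rank}

A \emph{wave array} of order $n$ is a lower triangular matrix
$[u(t,j)]_{0\le t,j<n}$ with non-zero diagonal entries, such that
\begin{equation}\label{eq:wave}
u(t+1,j)=p_j\,u(t,j-1)+q_j\,u(t,j)+p'_j\,u(t,j+1),\qquad p_jp'_j\ne0,
\end{equation}
for $0\le t<n-1$ and $0<j<n-1$. Its diagonal blocks are again wave arrays.

Both conversion matrices are of this kind. Indeed, \eqref{eq:rec} gives
$$xF_j=(F_{j+1}-b_{j+1}F_j-c_{j+1}F_{j-1})/a_{j+1}.$$
Extracting coefficients shows that $u(t,j)=F_{n-1-t,\,n-1-j}$ is a wave array.
Multiplying the identity $x^t=\sum_ju(t,j)F_j$ by $x$ shows that the transpose of
${\bf F}_n^{-1}$ is another one.

Let $r\le n$ be a power of two. A \emph{strip} of a matrix is a set of rows
$[\mu r,(\mu+1)r)$. A \emph{witness} is a submatrix formed by a strip and at least
$r$ columns, in which any $k$ rows have rank at least $(k-1)/2$, for all $k$.
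Witnesses are \emph{disjoint} if they share no position.

\begin{Theorem}\label{Theo:3}
Let ${\bf A}$ be a wave array of order $n$ or the transpose of one. Then ${\bf A}$
has at least $n^\kappa/528$ non-zero entries. For every power of two $r$ with
$2\le r\le n$, it has at least $(n/r)^\kappa/528$ pairwise disjoint witnesses. In
particular, both statements hold for ${\bf F}_n$ and ${\bf F}_n^{-1}$.
\end{Theorem}

If $n<64r$, the $n/r$ diagonal blocks provide enough witnesses, and if $n<64$ the
diagonal provides enough non-zero entries. Until the end of the proof we
therefore assume $n\ge64r$, and we allow $r=1$.

\paragraph*{Triangles.}
By a \emph{triangle} we always mean a set
$$\Delta(t;a,b)=\{(\tau,j)\in\R^2:\ \tau\ge t,\ \ a+(\tau-t)\le j\le b-(\tau-t)\},
\qquad a\le b.$$
Its \emph{base} is $\{t\}\times[a,b]$, its \emph{corner} is $(t,a)$, its
\emph{size} is $b-a$, and its area is $(b-a)^2/4$. It is \emph{integral} if $t,a,b$
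are integers.

The coordinates $y=(2\tau,\,j-\tau,\,-j-\tau)$ identify $\R^2$ with the plane
$y_1+y_2+y_3=0$. There, a triangle is given by three inequalities
$y_k\ge\gamma_k$, and its size is $-(\gamma_1+\gamma_2+\gamma_3)$. Taking maxima or
minima of the $\gamma_k$ shows that a non-empty intersection of two triangles is a
triangle, and that there is a smallest triangle containing both, their
\emph{hull}. Both operations preserve integrality. We write
$\xi_+=\max(\xi,0)$.

\begin{Lemma}\label{lem:pack}
Let a triangle of size $L$ contain finitely many pairwise disjoint triangles, of
sizes $s_i$. Put $\Phi(\xi)=(L-\xi)_+^2-\sum_i(s_i-\xi)_+^2$. Then
$4\Phi(\xi)\ge3\Phi(2\xi)$ for all $\xi\ge0$.
\end{Lemma}

\proof To a triangle with parameters $\gamma$ and size $s$, associate the cube
$\prod_k[\gamma_k,\gamma_k+s]\subset\R^3$. The upper endpoint $\gamma_k+s$ is minus
the sum of the two other parameters, so nested triangles give nested cubes.

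Disjoint triangles give disjoint cubes. Indeed, disjointness means that
$\sum_k\max(\gamma_k,\gamma'_k)>0$. One of the two triples attains at least two of
these maxima; say that $\gamma$ does so for $k=1,2$. Since
$\gamma_1+\gamma_2+\gamma_3\le0$, we get $\gamma'_3>-\gamma_1-\gamma_2=\gamma_3+s$.

Now cut all cubes by the plane $y_1+y_2+y_3=2\xi$. With $z_k=\gamma_k+s-y_k$, the
section of a cube of side $s$ becomes $\{z\in[0,s]^3:z_1+z_2+z_3=2s-2\xi\}$. At
most one coordinate of a non-negative vector with this sum can exceed $s$. Hence,
up to a common factor, the section has area
$$(2s-2\xi)_+^2-3(s-2\xi)_+^2=4(s-\xi)_+^2-3(s-2\xi)_+^2.$$
The sum of these quantities over the $s_i$ is at most their value at $s=L$, which
is the claim. \foorp

\paragraph*{Thin triangles.}
Fix a wave array $u$. For $P=\sum_kP_kz^k\in\K[z]$, set
$$(Pu)(t,j)=\sum_kP_k\,u(t+k,j).$$
The coefficients in~\eqref{eq:wave} do not depend on $t$, so $Pu$ satisfies the
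same equation. Hence, if $Pu$ vanishes on the base of an integral triangle, it
vanishes on the whole triangle; vanishing always refers to integer points.

We work in and near $\Delta_0=\Delta(n/2;\,n/4,\,3n/4)$. The assumption $n\ge64r$
keeps all indices in the proof of Theorem~\ref{Theo:3} within the array. An
integral triangle contained in $\Delta_0$ is \emph{thin} if $Pu$ vanishes on it for
some monic $P$ with $\deg(P)<r$ and $P(0)\ne0$.

A thin triangle $\Delta(t;a,b)$ has size less than $n/4+r$. To see this, let
$e=\deg(P)$. Then $(Pu)(t,t+e)=u(t+e,t+e)\ne0$, so $t+e\notin[a,b]$. Inclusion in
$\Delta_0$ gives $t-n/4\le a\le b\le t+n/4$, and the bound follows.

\begin{Lemma}\label{lem:glue}
If two thin triangles meet in a triangle of size at least $4r$, their hull is
thin.
\end{Lemma}

\proof Let the triangles be $\Delta=\Delta(t;a,b)$ and $\Delta'=\Delta(t';a',b')$,
with $t\le t'$, and let $P,P'$ be their polynomials. Write
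$Q=\gcd(P,P')=BP+B'P'$ with $B,B'$ of degree less than $r$, and put $w=Qu$. We show
that $w$ vanishes on the hull, which lies in $\Delta_0$.

For some integer $j_0$, the intersection contains all points $(t'+s,j)$ with
$0\le s<2r$ and $j\in\{j_0,j_0+1\}$. By the B\'ezout relation, $w$ vanishes at
those with $s<r$.

We first prove that $w$ vanishes on $\Delta$. Write $P=RQ$ and $e=\deg(R)$. If
$e=0$ there is nothing to prove. Otherwise, let
$W(\tau,j)=[w(\tau,j),\dots,w(\tau+e-1,j)]^t$. Since $Rw$ vanishes on $\Delta$,
$$W(\tau+1,j)={\bf C}\,W(\tau,j)\qquad\text{for }(\tau,j)\in\Delta,$$
where the companion matrix ${\bf C}$ of $R$ is invertible because $R(0)\ne0$. From
$W(t',j_0)=W(t',j_0+1)=0$ we thus get $W(t,j_0)=W(t,j_0+1)=0$. On the base of
$\Delta$, Equation~\eqref{eq:wave} reads
$${\bf C}\,W(t,j)=p_jW(t,j-1)+q_jW(t,j)+p'_jW(t,j+1).$$
As $p_jp'_j\neq0$, two consecutive zero vectors force $W(t,j)=0$ for all
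$j\in[a,b]$. So $w$ vanishes on $\Delta$, and in the same way on $\Delta'$.

Suppose that $t'>t$. For $j\in[a',b']$ we have
$$0=p_jw(t'-1,j-1)+q_jw(t'-1,j)+p'_jw(t'-1,j+1).$$
The points $(t'-1,j_0)$ and $(t'-1,j_0+1)$ lie in $\Delta$, so $w$ vanishes there,
and hence on $\{t'-1\}\times[a'-1,b'+1]$. Repeating this step extends $\Delta'$ until
its base is on row $t$. The two bases then overlap, and their union is the base
of the hull. \foorp

\paragraph*{Proof of Theorem~\ref{Theo:3}.}
For $\Delta=\Delta(t;a,b)$, the corners of the triangles of size $\rho$ contained in
$\Delta$ form the triangle $\Delta^{[\rho]}=\Delta(t;a,b-\rho)$, taken to be empty if
$\rho>b-a$. Let $\Delta_1,\Delta_2,\dots$ be the thin triangles of size at least $4r$
that are maximal for inclusion. By Lemma~\ref{lem:glue}, the $\Delta_i^{[4r]}$,
$i\ge1$, are pairwise disjoint. They lie in $\Delta_0^{[4r]}$, of size $L=n/2-4r$,
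and their sizes are less than $n/4-3r\le L/2$.

Apply Lemma~\ref{lem:pack} to them. We have $\Phi(L/2)=L^2/4$. With
$\ell=\log(n/r)-2$ and $\xi=L/2^{\ell+1}$, we obtain
$$\Phi(\xi)\ge(3/4)^\ell L^2/4=3^\ell\xi^2,\qquad 7r/8\le\xi\le r.$$
Call a triangle \emph{free} if it has size $4r+\xi$, lies in $\Delta_0$, and lies in
no thin triangle. The corners of free triangles form a set of area $\Phi(\xi)/4$.
Call a pair of integers $(\mu,\nu)$ \emph{rich} if this set meets the square
$[(\mu+1)r,(\mu+2)r)\times[\nu r,(\nu+1)r)$. The number of rich pairs is at least
$$\frac{3^\ell\xi^2}{4r^2}\ \ge\ \frac{49}{256}\cdot\frac{(n/r)^\kappa}{9}\ \ge\ \frac{(n/r)^\kappa}{48}.$$

\emph{Rows.} For a rich pair, we claim that
\begin{equation}\label{eq:rows}
\text{the rows $[\mu r,(\mu+1)r)$ of $u$ are independent on the columns
$[(\nu-2)r,(\nu+9)r)$.}
\end{equation}
Otherwise, take a linear relation and let $t_1$ be the first row it involves.
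After scaling, it says that $(Pu)(t_1,j)=0$ on these columns, with $P$ monic,
$\deg(P)<r$ and $P(0)\neq0$. So $Pu$ vanishes on
$\Delta=\Delta(t_1;(\nu-2)r,(\nu+8)r)$. Take a free triangle whose corner $(t,a)$ is
in the square above. It has size at most $5r$, and $0<t-t_1<2r$, so it lies in
$\Delta$. It therefore lies in the thin triangle $\Delta\cap\Delta_0$, a
contradiction.

Keeping the most frequent class of $\nu$ modulo $11$, we get at least
$(n/r)^\kappa/528$ disjoint witnesses of $u$, each of rank $r$. For $r=1$, this is
the bound on the number of non-zero entries.

\emph{Columns.} It remains to find witnesses of the transpose, for $r\ge2$. For a
rich pair, consider the columns $[\nu r,(\nu+1)r)$ restricted to the rows
$[\mu r,(\mu+11)r)$. If $\lambda=(\lambda_j)$ is a non-zero relation between them,
let $\lambda_{\min}$ and $\lambda_{\max}$ be the least and the greatest $j$ with
$\lambda_j\ne0$, and call their average the \emph{center} of $\lambda$. We show that
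all relations have the same center.

Put $j_0=\nu r$. Define $A_j,B_j\in\K[z]$ as the solutions of
$p'_jX_{j+1}=(z-q_j)X_j-p_jX_{j-1}$ with initial values $(1,0)$ and $(0,1)$ at
$(j_0,j_0+1)$. For $j_0\le j<j_0+r$ they have degree less than $r$,
and~\eqref{eq:wave} gives
$$u(t,j)=(A_ju)(t,j_0)+(B_ju)(t,j_0+1).$$
The determinant $D_{j,k}=A_jB_k-A_kB_j$ vanishes for $k=j$, is a non-zero constant
for $k=j+1$, and satisfies the same recurrence in $k$. It thus has degree exactly
$|j-k|-1$ for $j\ne k$.

Suppose that $\lambda$ has a smaller center than another relation $\lambda'$. Put
$A=\sum\lambda_jA_j$ and $B=\sum\lambda_jB_j$, define $A',B'$ from $\lambda'$ in the
same way, and let
$$P=AB'-A'B=\sum_{j,k}\lambda_j\lambda'_kD_{j,k}.$$
We have $\lambda'_{\max}-\lambda_{\min}>\lambda_{\max}-\lambda'_{\min}$, and these two
numbers have a non-negative sum. The term $(j,k)=(\lambda_{\min},\lambda'_{\max})$
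is therefore non-zero and has larger degree than all others. So $P\neq0$ and
$\deg(P)<r$.

For $\mu r\le t<(\mu+11)r$, the two relations read
$$(Au)(t,j_0)+(Bu)(t,j_0+1)=0,\qquad(A'u)(t,j_0)+(B'u)(t,j_0+1)=0.$$
By elimination, $Pu$ vanishes on the columns $j_0$ and $j_0+1$ for
$\mu r\le t\le(\mu+10)r$. Equation~\eqref{eq:wave} carries this to the neighboring
columns on both sides, losing the last row at each step. Hence $(Pu)(\mu r,j)=0$
for $(\nu-2)r\le j<(\nu+9)r$, which contradicts~\eqref{eq:rows}.

Thus either there is no relation, or all relations have one center. In the second
case, the columns strictly to its left are independent, and so are those strictly
to its right. In both cases any $k$ columns have rank at least $(k-1)/2$, so we
have a witness of the transpose. Keeping the most frequent class of $\mu$ modulo
$11$ makes these witnesses disjoint. \foorp

\paragraph*{Blocks next to the diagonal.}
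The on-line bound needs an estimate for blocks at prescribed positions.

\begin{Lemma}\label{lem:diag}
In a wave array, every block $[m,m+r)\times[m-r,m)$ has rank at least $(r-1)/3$.
Hence so do the blocks~\eqref{eq:dyadic} of ${\bf F}_n$ and ${\bf F}_n^{-1}$.
\end{Lemma}

\proof Let $\rho$ be the rank, and suppose that $r\ge3\rho+2$. The first $\rho+1$
rows are dependent, so there is a monic $P$ of degree $e\le\rho$ such that $w=Pu$
satisfies $w(m,j)=0$ for $m-r\le j<m$. Since $w(m,m+e)=u(m+e,m+e)\ne0$, there is a
least $d\in[0,e]$ with $w(m,m+d)\ne0$. By induction on $s$,
Equation~\eqref{eq:wave} gives
$$w(m+s,m+d-s)\neq0,\qquad w(m+s,j)=0\quad\text{for }m-r+s\le j<m+d-s,$$
as long as $2s\le r+d$ and $s+e<r$. Both conditions hold for
$s=d+1,\dots,d+\rho+1$. These $\rho+1$ rows of $w$ are combinations of the rows
$[m,m+r)$ of $u$. On the columns $m-1,\dots,m-\rho-1$, they form a triangular
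matrix with non-zero diagonal. So the block has rank greater than $\rho$, a
contradiction. \foorp

\section{Lower Bounds}\label{sec:lower}

Let ${\bf A}$ be ${\bf F}_n$ or ${\bf F}_n^{-1}$, and consider a program with $S$
registers that multiplies by ${\bf A}$ in $T$ steps. It makes at most $2T$ input
accesses, and $T\ge n$.

A \emph{phase} is a sequence of consecutive steps. Suppose that a phase writes the
outputs indexed by $I$ and reads the inputs indexed by $J$. These outputs are
computed from the inputs in $J$ and the contents of the $S$ registers at the start
of the phase. Differentiating with respect to the other inputs gives
\begin{equation}\label{eq:phase}
\rank\,[{\bf A}_{i,j}]_{i\in I,\ j\notin J}\le S.
\end{equation}
In particular, a submatrix of rank at least $2S$ with rows in $I$ has at least $S$
of its columns in $J$.

\paragraph*{Proof of Theorem~\ref{Theo:1}, part (b).}
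Let $r$ be the power of two with $4S<r\le8S$. If $r>n$, the bound $T\ge n$ is
enough. Otherwise, cut the sequential program into phases, each writing the
outputs of one strip. A witness has rank at least $(r-1)/2\ge2S$, so the phase of
its strip reads at least $S$ of its columns. Theorem~\ref{Theo:3} gives
$2T\ge S(n/r)^\kappa/528$, as required. \foorp

\paragraph*{Proof of Theorem~\ref{Theo:1}, part (a).}
Let $r$ be the power of two with $\sqrt n\le r\le\sqrt{2n}$, and fix disjoint
witnesses as in Theorem~\ref{Theo:3}. For a row $i$, let $N_i$ be the number of
these witnesses in its strip. Let $n_i$ be the number of non-zero entries of row
$i$ inside its $r\times r$ diagonal block. Both numbers are at most $r$. Applying
Theorem~\ref{Theo:3} to each diagonal block and to ${\bf A}$, we get
$$\sum_i\min(n_i,N_i)\ \ge\ \frac1r\sum_in_iN_i\ \ge\
\frac1r\cdot\frac{r^\kappa}{528}\cdot\frac{(n/r)^\kappa}{528}\ =\ \Omega(n^{\kappa-1/2}).$$
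The left-hand side equals $H_1+\cdots+H_r$, where $H_h$ counts the rows with
$\min(n_i,N_i)\ge h$. Since $\sum_{h\le r}1/h=O(\log(n))$, there is an $h\le r$ with
\begin{equation}\label{eq:heavy}
hH_h=\Omega(n^{\kappa-1/2}/\log(n)).
\end{equation}
Call these $H_h$ rows \emph{heavy}. We claim that a phase writing $8S^2$ heavy
outputs reads at least $Sh$ inputs. One of the following two cases occurs.

\begin{itemize}
\item \emph{Some strip contains $4S+1$ of these outputs.} The strip has at least
$h$ witnesses. In each of them these rows have rank at least $2S$, so the phase
reads $S$ of its columns.

\medskip
\item \emph{There are $2S$ of these outputs in distinct strips.} Consider those
whose row has a non-zero entry in an unread column of its own diagonal block, and
pick one such column for each. As ${\bf A}$ is triangular, we obtain a triangular
submatrix with non-zero diagonal. By~\eqref{eq:phase}, it has at most $S$ rows.
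For each of the remaining outputs, of which there are at least $S$, the phase
reads at least $h$ columns of the corresponding diagonal block.
\end{itemize}

This proves the claim, and so $2T\ge\lfloor H_h/(8S^2)\rfloor Sh$. If $H_h\ge8S^2$,
then $TS\ge hH_h/32$ and we conclude by~\eqref{eq:heavy}. Otherwise
$8S^2>H_h=\Omega(n^{\kappa-1}/\log(n))$. Then $S=\Omega(n^{1/4})$, and $TS\ge nS$
gives the result. \foorp

\paragraph*{Proof of Theorem~\ref{Theo:2}.}
View an on-line program as a circuit. The \emph{date} of a node is the least index
of an input from which it can be reached; nodes that use no input play no role.
Dates do not increase along a path. Output $i$ has date exactly $i$, because the
program is on-line and ${\bf A}_{i,i}\ne0$.

To the dyadic block~\eqref{eq:dyadic}, assign the operations having one operand
with date in $[m-r,m)$ and the other with date in $[m,m+r)$. No operation is
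assigned to two blocks. Along a path from an input in $[m,m+r)$ to an output in
$[m-r,m)$, all dates lie in $[m-r,m+r)$, and the first node of date less than $m$
is assigned to this block. The assigned operations thus separate these inputs
from these outputs. By the chain rule, their number is at least the rank of the
block.

There are $n/(2r)$ dyadic blocks of size $r$. By Lemma~\ref{lem:diag}, the number
of operations is at least
$$\sum_{r=1,2,4,\dots,n/2}\frac n{2r}\cdot\frac{r-1}3\ \ge\ \frac n6\,(\log(n)-2).$$
Together with Section~\ref{sec:upper}, this proves Theorem~\ref{Theo:2}. \foorp

\end{document}
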